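# Growth Conditions Forced by Directional Lipschitz Stability Under All Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract :** We characterize the continuous convex functions $f$, on a Hilbert space of dimension at least three, whose minimizer under the constraint $Ax=y$ is directionally Lipschitz in $y$ with constant $K\|A^\sharp\|$, the same $K$ serving for all $A$ and all $y$. Such a function has bounded sublevel sets, and a single normal direction at every non-minimal point. Along the tangent hyperplane at that point, it grows locally between the powers $1+\Lambda$ and $1+1/\Lambda$, where $\Lambda=(K+\sqrt{K^2-1})^2$. Both exponents are sharp. This tangential growth is quadratic at almost every point of every three-dimensional affine subspace. As an application, we describe the Banach spaces of dimension at least three whose metric projections onto closed subspaces are uniformly Lipschitz.

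**Keywords :** Nonsmooth analysis, convex program, Lipschitz stability, growth condition, support function, metric projection.

## 1. Introduction

Let $H$ and $W$ be real Hilbert spaces, with scalar product $(.,.)$ and norm $|.|$. Throughout, $f:H\to\mathbb R$ is convex and continuous, $A$ is a bounded linear operator from $H$ onto $W$, and $A^\sharp=A^*(AA^*)^{-1}$. We write $S(y)$ for the solution set and $v(y)$ for the value of the program

$$\text{Minimize } f(x)\ \text{ subject to } Ax=y. \tag{1}$$

Recall that $x\in S(Ax)$ if and only if $\partial f(x)$ meets $A^*(W)$.

Hilout [6], extending work of Janin and Gauvin [10], studies (1) near a solution $x_0\in S(y_0)$ under two hypotheses, required for all $u\in H$:

**H1:** $f(x_0+u)-f(x_0)-Df(x_0,u)\ge\frac\rho2|u|^2$,

**H2:** $f(x_0+u)-f(x_0)-Df(x_0,u)\le\frac R2|u|^2$.

Here $\rho,R>0$ and $D$ denotes the directional derivative. When the set $\Sigma(f,h)=\{\sigma\in\partial f(x_0):(\sigma,A^\sharp h)>Dv(y_0,h)\}$ is empty, he obtains

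$$\limsup_{t\searrow0}\ \sup_{x\in S(y_0+th)}\frac{|x-x_0|}{t}\le K\,\|A^\sharp\|\,|h| \tag{2}$$

with $K=\sqrt{R/\rho}$, a number that does not involve $A$. We ask the converse question: which objective functions satisfy (2) for all constraints, and how much of H1 and H2 must they retain?

Let $K\ge1$. We say that $f$ is **$K$-stable for $A$** if, whenever $x_0\in S(y_0)$ and $h\in W$, the set $S(y_0+th)$ is nonempty for small $t>0$ and (2) holds. We say that $f$ is **$K$-stable** if this is true for every $A$. The definition assumes no growth, differentiability or coercivity.

For $\dim H\ge3$, Theorem 3.1 gives the growth that stability forces, and Theorem 3.2 gives a necessary and sufficient condition. Section 4 shows that the exponents are sharp and that the plane is exceptional. The growth statements concern tangent hyperplanes only. This cannot be avoided, since the Hilbert norm is $1$-stable and is linear on rays.

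We set

$$M=e^{\pi\sqrt{K^2-1}},\qquad \Lambda=\big(K+\sqrt{K^2-1}\big)^2,\qquad C_s=\{f\le s\}.$$

Thus $\sqrt\Lambda+1/\sqrt\Lambda=2K$. We write $a\asymp b$ when $a/b$ stays between two positive constants.

## 2. Results on the level sets

We shall work with the following two-point condition, where $\Pi$ is the orthogonal projection onto $\operatorname{span}(p,p')$:

$$|x'-x|\le K\,|\Pi(x'-x)|\qquad\text{whenever } p\in\partial f(x),\ p'\in\partial f(x'). \tag{3}$$

**Lemma 2.1.**

*i) If $\dim H\ge3$ and $f$ is $K$-stable for every $A$ onto $\mathbb R^2$, then (3) holds.*

*ii) If (3) holds and the sets $C_s$ are bounded, then (1) always has exactly one solution $x(y)$, and $|x(y')-x(y)|\le K|A^\sharp(y'-y)|$. In particular $f$ is $K$-stable.*

*iii) Condition (3) passes to the restriction of $f$ to any closed affine subspace.*

*Proof.* Put $d=x'-x$.

i) Enlarge $\operatorname{span}(p,p')$ to a plane $L$, adding if necessary directions orthogonal to $p,p'$ and $d$. Let $A$ be the orthogonal projection onto $L$. Then $x$ and $x'$ are optimal, $\|A^\sharp\|=1$, and $Ad=\Pi d$. The function $v$ is finite and convex on $L$, hence continuous. Taking $h=0$ in (2) shows that solutions are unique.

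Now take $h=Ad$. The set of $t$ with $S(Ax+th)\ne\emptyset$ is open. On its component containing $0$, the solution has pointwise Lipschitz constant at most $K|h|$ everywhere, so it is $K|h|$-Lipschitz. At a finite endpoint it would converge, and the limit would be optimal by continuity of $f$ and $v$. The component is therefore $\mathbb R$, and $t=1$ gives (3).

ii) Solutions exist by weak compactness. Two solutions have subgradients in $A^*(W)$, and $A^\sharp A$ is the orthogonal projection onto that space. Hence $|\Pi d|\le|A^\sharp Ad|$.

iii) Let $P$ be the orthogonal projection onto the direction of the subspace. The subgradients of the restriction are the vectors $Pp$. For $q\in\operatorname{span}(p,p')$ we have $(d,q)=(d,Pq)$ and $|Pq|\le|q|$. So replacing $p,p'$ by $Pp,Pp'$ does not decrease $|\Pi d|$. ∎

**Lemma 2.2.** *Let $g$ be a finite convex function on a Euclidean plane, $k\ge1$ and $0<a\le\infty$. Assume that $|q||w|\le k(q,w)$ whenever $|w|\le a$ and $q\in\partial g(w)$. Then*

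$$g(w)\le g(w')\qquad\text{whenever}\quad e^{\pi\sqrt{k^2-1}}\,|w|\le|w'|\le a.$$

*Proof.* Put $b=\sqrt{k^2-1}$, and let $w^\perp$ be $w$ turned by a right angle. The hypothesis gives $(q,w)\ge0$ and $(q,bw\pm w^\perp)\ge0$. So, in the disc of radius $a$, the function $g$ is nondecreasing along rays from $0$ and along the spirals $\dot w=bw\pm w^\perp$. Follow a spiral from $w$, through an angle at most $\pi$, to the ray of $w'$. Then follow this ray. ∎

**Lemma 2.3.** *Assume (3). Let $x$ minimize $f$ on a closed affine subspace $E$ of dimension at least two. Then $x$ is the only minimizer on $E$, the sets $C_s\cap E$ are bounded, and*

$$f(x+u)\le f(x+u')\qquad\text{whenever } x+u,\ x+u'\in E \text{ and } |u'|\ge M|u|. \tag{4}$$

*Proof.* Apply (3) to $f|_E$, which has the subgradient $0$ at $x$. This gives uniqueness. It also gives the hypothesis of Lemma 2.2, with $k=K$ and $a=\infty$, on each plane of $E$ through $x$. Hence (4) holds. By uniqueness and convexity, $f$ tends to $+\infty$ along any fixed ray of $E$ from $x$. Comparison with this ray, by (4), gives boundedness. ∎

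**Lemma 2.4.** *If $\dim H\ge3$ and (3) holds, then all the sets $C_s$ are bounded.*

*Proof.* Suppose that $C_s$ is unbounded, with $s>f(0)$. Take $p\in\partial f(0)$. By Lemma 2.3, $p\ne0$ and $C_s\cap p^\perp$ is bounded. Let $\mathcal R$ be the closed convex cone of vectors $e$ such that $f(te)\le f(0)$ for all $t\ge0$.

We first show that $\mathcal R\ne\{0\}$. Choose $x_j\in C_s$ with $|x_j|\to\infty$ and such that $e_j=x_j/|x_j|$ converges weakly to some $e$. Then $te\in C_s$ for all $t\ge0$, so $e\in\mathcal R$. Suppose that $e=0$. The component $e_j'$ of $e_j$ along $p$ then tends to $0$. For fixed $t>0$ and large $j$, both $te_j$ and $-te_j'$ belong to $C_s$. Their midpoint lies in $C_s\cap p^\perp$, and its norm tends to $t/2$. This is impossible for large $t$, so $e\ne0$.

Restricting $f$ to a three-dimensional subspace containing $e$, and choosing $p$ again, we may assume that $H=\mathbb R^3$. We have $(p,.)<0$ on $\mathcal R\setminus\{0\}$, so $B=\mathcal R\cap\{(p,.)=-1\}$ is nonempty, compact and convex. Choose a nonzero $w\perp p$ such that $(w,.)$ attains its maximum $t_0$ on $B$ at a single point. Put $P_t=(w+tp)^\perp$. Then $P_{t_0}\cap\mathcal R$ is a single ray, while $P_t\cap\mathcal R=\{0\}$ for $t>t_0$. In particular, for $t>t_0$ the function $f$ has a minimizer $x_t$ on $P_t$.

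If $x_t$ had a cluster point as $t\searrow t_0$, that point would minimize $f$ on $P_{t_0}$. Lemma 2.3 would then exclude the ray. Hence $|x_t|\to\infty$. By (4) with $u'=-x_t$, we have $f\le f(0)$ on the disc of $P_t$ with centre $x_t$ and radius $|x_t|/M$. Divide by $|x_t|$ and pass to a subsequential limit. We find that $P_{t_0}\cap\mathcal R$ contains a disc of radius $1/M$, a contradiction. ∎

Under the hypotheses of Lemma 2.4, $f$ has a unique minimizer $x_*$. Fix $s>\min f$ and put $r=\operatorname{dist}(x_*,\partial C_s)$. By (4),

$$B(x_*,r)\subset C_s\subset \overline B(x_*,Mr). \tag{5}$$

The outer normals to $C_s$ at a boundary point are the positive multiples of the subgradients at that point. So by (3), each unit vector $\nu$ is an outer normal at exactly one point $z(\nu)$. Extended by homogeneity of degree $0$, the map $z$ is the Gateaux gradient of the support function of $C_s$.

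For $x=z(\nu_0)$, we describe the boundary as a graph over the supporting hyperplane by setting

$$\Gamma(u)=\inf\{t:\ x+u-t\nu_0\in C_s\}\in[0,+\infty],\qquad u\perp\nu_0 .$$

**Lemma 2.5.** *Assume that $\dim H\ge3$ and that (3) holds. There are $c_1,c_2,c_3>0$, depending only on $K$, such that for $u\perp\nu_0$ and $|u|\le c_3r$,*

$$c_1\Big(\frac{|u|}r\Big)^{1+\Lambda}\le\frac{\Gamma(u)}r\le c_2\Big(\frac{|u|}r\Big)^{1+1/\Lambda}.$$

*Proof.* Let $\eta$ be the support function of $C_s-x$, and put $\psi(w)=\eta(\nu_0+w)$ for $w\perp\nu_0$. Then $\psi\ge0$ and $\psi(0)=0$, and the functions $\psi$ and $\Gamma$ are conjugate. We estimate $\psi$.

*Step 1: an inequality preserved by averaging.* Let $\nu,\nu'$ be unit vectors and $d=z(\nu')-z(\nu)$. Since $(d,\nu')\ge0\ge(d,\nu)$, we have $|(d,\nu'+\nu)|\le(d,\nu'-\nu)$. The vectors $\nu'\pm\nu$ are orthogonal, and their squared norms add up to $4$. Computing $|\Pi d|$ in this basis, we obtain from (3)

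$$|d|\;|\nu'-\nu|\;|\nu'+\nu|\le2K\,(d,\nu'-\nu). \tag{6}$$

Fix a plane $F\subset\nu_0^\perp$ and put $E=\mathbb R\nu_0\oplus F$. Inequality (6) remains true for the gradient of $\eta|_E$, because projecting $d$ on $E$ can only decrease the left side. It is preserved when $\eta|_E$ is composed with a rotation of $E$. By the triangle inequality, it is also preserved by averages.

*Step 2: circular means.* We use the classical regularization of support functions by rotations (see [17]). Average $\eta|_E$ over the rotations of $E$, with a smooth probability density concentrated near the identity. Then average over the rotations about $\nu_0$. The result $\tilde\eta$ is convex, smooth away from $0$ and rotationally symmetric, and its gradient satisfies (6).

For a unit vector $e\in F$ and $\nu=\cos\theta\,\nu_0+\sin\theta\,e$, put $\tilde\varrho(\theta)=(\nabla\tilde\eta(\nu),e)$. For $0<\theta<\pi/2$, the Hessian $Q$ of $\tilde\eta$ at $\nu$ has on $\nu^\perp$ the nonnegative eigenvalues

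$$r_1=\tilde\varrho\,'(\theta)/\cos\theta,\qquad r_2=\tilde\varrho(\theta)/\sin\theta .$$

Letting $\nu'\to\nu$ in (6) gives $|Qk||k|\le K(Qk,k)$ for $k\perp\nu$. If exactly one eigenvalue vanished, this would fail for $k$ close to the kernel. If both are positive, the vector $k=(\sqrt{r_2},\sqrt{r_1})$ in an eigenbasis gives $r_1+r_2\le2K\sqrt{r_1r_2}$. In all cases $r_2/\Lambda\le r_1\le\Lambda r_2$, that is,

$$\Lambda^{-1}\cot\theta\;\tilde\varrho\le\tilde\varrho\,'\le\Lambda\cot\theta\;\tilde\varrho .$$

Integrate from $\theta$ to $\pi/2$, and then let the density concentrate at the identity. Since $\nabla(\eta|_E)$ is continuous on the unit sphere, we get

$$\varrho(\pi/2)\sin^\Lambda\theta\le\varrho(\theta)\le\varrho(\pi/2)\sin^{1/\Lambda}\theta ,$$

where $\varrho(\theta)$ is the mean of $(z(\nu)-x,e)$ over the unit vectors $e\in F$.

By (5), $r\le\varrho(\pi/2)\le Mr$. Let $\bar\psi(\tau)$ be the mean of $\psi$ on the circle of radius $\tau$ in $F$. Then $\bar\psi'(\tan\theta)=\varrho(\theta)$. With $c>0$ depending only on $K$, it follows that

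$$\bar\psi(\tau)\le Mr\,\tau^{1+1/\Lambda}\quad(\tau\ge0),\qquad\bar\psi(\tau)\ge c\,r\,\tau^{1+\Lambda}\quad(0\le\tau\le1). \tag{7}$$

*Step 3: pointwise bounds.* The function $\psi|_F$ is nonnegative and subharmonic. The Poisson formula therefore gives $\psi(w)\le3\bar\psi(2|w|)$ for $w\in F$.

For the lower bound, let $w=|w|e$ with $0<|w|\le1$. Write $z(\nu_0+w)-x=u-t\nu_0$ with $u\perp\nu_0$. Then $u=\nabla\psi(w)$. Moreover $0\le t\le(u,w)$, because $\psi(w)=(u,w)-t\ge0$. By (3),

$$|u|^2\le K^2\big(t^2+(u,e)^2\big)\le2K^2(u,e)^2 .$$

Lemma 2.2 applies to $\psi|_F$ with $k=\sqrt2K$ and $a=1$. It gives $\psi(w)\ge\bar\psi(|w|/M')$, where $M'=e^{\pi\sqrt{2K^2-1}}$.

Every $w\perp\nu_0$ lies in some plane $F$. So (7), together with convexity for $|w|\ge1$, yields

$$c'\,r\min\big(|w|^{1+\Lambda},|w|\big)\le\psi(w)\le c''\,r\,|w|^{1+1/\Lambda}\qquad(w\perp\nu_0),$$

with $c',c''>0$ depending only on $K$. Now take conjugates. The exponents $1+\Lambda$ and $1+1/\Lambda$ are conjugate to each other. For $|u|\le c'r$, the vectors $w$ with $|w|>1$ do not contribute to the supremum defining $\Gamma(u)$. The lemma follows with $c_3=c'$. ∎

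## 3. Lipschitz type stability

We begin with the necessary conditions. Stability under two scalar constraints is enough to imply all of them.

**Theorem 3.1.** *Let $\dim H\ge3$, and let $f$ be $K$-stable for every $A$ onto $\mathbb R^2$.*

*i) The sublevel sets of $f$ are bounded, and $f$ has a unique minimizer $x_*$. For every $A$, of finite or infinite rank, (1) has a unique solution and $|x(y')-x(y)|\le K|A^\sharp(y'-y)|$.*

*ii) For each $x\ne x_*$, all subgradients at $x$ are positive multiples of one unit vector $\nu(x)$. Consequently $\Sigma(f,h)=\emptyset$ whenever $x_0\ne x_*$.*

*iii) For each $x\ne x_*$ there are $\rho,R,\varepsilon>0$ such that*

$$\rho\,|u|^{1+\Lambda}\le f(x+u)-f(x)\le R\,|u|^{1+1/\Lambda}\qquad\text{for } u\perp\nu(x),\ |u|\le\varepsilon .$$

*iv) Let $E$ be any three-dimensional affine subspace. For Lebesgue almost every $x\in E$, there are $\rho,\varepsilon>0$ such that the inequalities H1 and H2 hold at $x$, with $R=4M^4\rho$, for all $u\in H$ with $u\perp\nu(x)$ and $|u|\le\varepsilon$.*

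*Proof.* i) This follows from Lemmas 2.1, 2.3 and 2.4.

ii) Take $s=f(x)$ and an outer unit normal $\nu_0$ at $x$. Any outer normal $\nu'$ at $x$ satisfies $(\nu',u-\Gamma(u)\nu_0)\le0$ for small $u\perp\nu_0$. By Lemma 2.5, $\Gamma(u)=o(|u|)$. So $\nu'$ is a multiple of $\nu_0$, and a positive one because $C_s$ has interior points.

If $x_0\ne x_*$ is optimal for $A$, it follows that $\partial f(x_0)\subset A^*(W)$. Then $Dv(y_0,h)$ is the maximum of $(\sigma,A^\sharp h)$ over all $\sigma\in\partial f(x_0)$, and $\Sigma(f,h)$ is empty.

iii) By Lemma 2.5, it suffices to show that

$$f(x+u)-f(x)\asymp\Gamma(u)\qquad\text{for small nonzero } u\perp\nu_0. \tag{8}$$

Put $x'=x+u-\Gamma(u)\nu_0$, so that $f(x')=s$. The upper bound holds because $f$ is locally Lipschitz. By ii), we can fix $\tau>0$ with $f(x-\tau\nu_0)<s$. Convexity gives

$$f(x+u)-s\ge\Gamma(u)\,\frac{s-f(x'-\tau\nu_0)}\tau ,$$

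and the last quotient has a positive limit as $u\to0$.

iv) The function $g=f|_E$ satisfies (3), so all that precedes applies to it. Fix a level surface of $g$ above its minimum, and a point on this surface. Use the notation of Lemma 2.5 within $E$.

Let $w\ne w'$ have norm less than $1/2$, and put

$$u=\nabla\psi(w),\quad u'=\nabla\psi(w'),\quad e=\frac{w'-w}{|w'-w|},\quad d=z(\nu_0+w')-z(\nu_0+w).$$

From $(d,\nu_0+w)\le0\le(d,\nu_0+w')$ we get $|(d,\nu_0+w)|\le(u'-u,w'-w)$. A unit vector $\alpha(\nu_0+w)+\beta e$ has $|\alpha|\le1$ and $|\beta|\le3/2$. Hence $|\Pi d|\le\frac52(u'-u,e)$, and (3) gives

$$|u'-u|\,|w'-w|\le\tfrac52K\,(u'-u,w'-w).$$

A map with this property, for some constant, is called $\delta$-monotone. By Kovalev's theorem [11], a nonconstant $\delta$-monotone map of a disc into the plane is locally quasiconformal. The map $\nabla\psi$ is injective by ii), so its local inverse $\nabla\Gamma$ is quasiconformal as well. A planar quasiconformal map is differentiable with nonzero Jacobian almost everywhere [1]. Thus each level surface of $g$ has positive principal curvatures at almost all of its points.

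By Alexandrov's theorem, $g$ has a second-order expansion almost everywhere. Let $Z$ be the set of non-minimal points where it has one whose Hessian is not positive definite on the tangent plane. By (8), the level surface has a zero normal curvature at each point of $Z$. So $Z$ meets every level surface in a set of zero area. Since $\nabla g\ne0$ on $Z$, the coarea formula shows that $Z$ is negligible.

Hence, for almost every $x\in E$, there is a unit vector $u_0\perp\nu(x)$ such that

$$\ell=\lim_{t\searrow0}t^{-2}\big(f(x+tu_0)-f(x)\big)\in\,]0,\infty[.$$

Apply (4) on the whole hyperplane $x+\nu(x)^\perp$ of $H$:

$$f\big(x+M^{-1}|u|u_0\big)\le f(x+u)\le f\big(x+M|u|u_0\big)\qquad(u\perp\nu(x)).$$

Since $Df(x,u)=0$ for these $u$, the assertion holds with $\rho=\ell/M^2$. ∎

Sufficient conditions for Lipschitz stability of convex programs go back to Aubin [2]. More recent characterizations, such as [3, 16], concern a given problem near a given solution. Here the objective is fixed and the constraint operator is arbitrary.

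The closest class of functions is that of Kovalev and Maldonado [12]. They characterized the convex functions with quasiconformal gradient by the roundness of their sections, and Kovalev [11] developed $\delta$-monotone maps in Hilbert space. Lemma 2.2 and condition G1 below are modelled on these works. Exponents of the form $1+\Lambda$ and $1+1/\Lambda$ also occur for that class (see [15]). It is the class obtained by requiring $K$-stability of all the functions $f-(F,.)$, $F\in H$, as one sees by taking $F=p'$ in (3). Stability of $f$ alone is weaker, even after relabelling the level sets (Remark 4.1). Lemma 2.4 is a nonsmooth relative of Hamilton's theorem [5], according to which a complete, smooth, strictly convex hypersurface of dimension at least two with pinched second fundamental form is compact.

To state the characterization, suppose that the sets $C_s$ are bounded. For $s>\min f$ and $|\nu|=1$, let $m(s,\nu)$ be the least $\lambda>0$ such that $\lambda\nu$ is a subgradient at a point of $\{f=s\}$. We introduce two conditions.

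**G1** (two-sided growth with a common gauge): There is $M_1\ge1$ such that, whenever $x$ minimizes $f$ on a hyperplane $x+\nu^\perp$, some strictly increasing function $\omega$, depending on $x$ and $\nu$, satisfies
$$\omega(|u|)\le f(x+u)-f(x)\le\omega(M_1|u|)\qquad\text{for all } u\perp\nu .$$

**G2** (Harnack inequality for the slope): There is $\mu\ge0$ such that, for every $s>\min f$, the function $\log m(s,.)$ is $\mu$-Lipschitz for the angular distance on the unit sphere.

For differentiable $f$, condition G2 says that $|\nabla f(x)|\le e^{\mu\alpha}|\nabla f(x')|$ when $f(x)=f(x')>\min f$ and the two gradients make an angle $\alpha$.

**Theorem 3.2.** *Let $\dim H\ge3$. The function $f$ is $K$-stable for some $K$ if and only if its sublevel sets are bounded and G1 and G2 hold. More precisely:*

*i) $K$-stability implies G1 and G2 with $M_1=M$ and $\mu=\sqrt{K^2-1}$.*

*ii) Bounded sublevel sets, G1 and G2 imply $K$-stability with $K=K_1+M_1(1+K_1)$, where $K_1=\sqrt{1+\mu^2}$.*

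*Proof.* Let $f$ be $K$-stable. Its sublevel sets are bounded by Theorem 3.1. With $x,\nu$ as in G1, put

$$\omega(t)=\inf\{f(x+u)-f(x):u\perp\nu,\ |u|=t\}.$$

By Lemma 2.3, $\omega(t)>0$ for $t>0$, and both inequalities of G1 hold with $M_1=M$. Since $\omega(t)/t$ is nondecreasing, $\omega$ is strictly increasing.

In both i) and ii) we may now assume G1 and bounded sublevel sets. Then $f$ has a unique minimizer on $H$ and on each closed hyperplane. For $s\ge\min f$, let $\eta_s$ be the support function of $C_s$, and let $z_s(\nu)=\nabla\eta_s(\nu)$ be the unique support point. We claim that G2 is equivalent to

$$|z_s(\nu)-z_{s'}(\nu)|\le K_1\,\big(z_s(\nu)-z_{s'}(\nu),\nu\big)\qquad(\min f\le s'<s,\ |\nu|=1). \tag{9}$$

Let $V$ be the value function for the constraint $(\nu,x)=t$. Its subgradients at $t$ are the numbers $\lambda$ such that $\lambda\nu$ is a subgradient of $f$ at the solution. The concave function $s\mapsto\eta_s(\nu)$ is the inverse of the increasing branch of $V$, so its left derivative is $1/m(s,\nu)$. Therefore

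$$\eta_s(\nu)-\eta_{s'}(\nu)=\int_{s'}^s\frac{d\tau}{m(\tau,\nu)} .$$

It follows that G2 holds if and only if all the functions $\log(\eta_s-\eta_{s'})$ are $\mu$-Lipschitz on the sphere. Differentiate along great circles. The latter property then says that the component of $z_s(\nu)-z_{s'}(\nu)$ orthogonal to $\nu$ has norm at most $\mu$ times its component along $\nu$. This is (9).

i) Inequality (9), with $K_1=K$, is a special case of (3).

ii) By (9), applied to $\nu$ and to $-\nu$, the minimizer on $\{(\nu,.)=t\}$ is a $K_1$-Lipschitz function of $t$. We verify (3). Let $d=x'-x$. If $p=p'=0$, then $d=0$. Otherwise we may assume that $p\ne0$, and we put $\nu=p/|p|$.

Let $x''$ minimize $f$ on $x'+\nu^\perp$. Since $x$ minimizes $f$ on $x+\nu^\perp$,

$$|x''-x|\le K_1|(d,\nu)|\le K_1|\Pi d| .$$

Suppose that $a=|x'-x''|>0$. The projection of $p'$ on $\nu^\perp$ is then nonzero. Let $n$ be its unit vector, and note that $n\in\operatorname{span}(p,p')$. By G1,

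$$f\big(x''+an/M_1\big)\le f(x'')+\omega(a)\le f(x').$$

The subgradient inequality at $x'$ now gives

$$a/M_1\le(x'-x'',n)\le|(d,n)|+|x''-x|\le(1+K_1)|\Pi d| .$$

Hence $|d|\le a+|x''-x|\le K|\Pi d|$, which also holds when $a=0$. Lemma 2.1 ii) concludes the proof. ∎

When $f$ is a norm, problem (1) is the problem of best approximation from $\ker A$. Lipschitz bounds for metric projections were studied by Holmes and Kripke [7]. Björnestål [4] derives such bounds from moduli of convexity and smoothness of power type two. Theorem 3.2 gives the exact condition.

**Corollary 3.1.** *For a real Banach space $X$ of dimension at least three, the following are equivalent:*

*i) The metric projections $P_N$ onto all closed subspaces $N$ are everywhere defined, single-valued and Lipschitz with a common constant.*

*ii) The norm $f$ of $X$ is equivalent to a Hilbert norm and satisfies G1.*

*Proof.* Assume i). The passage to a Hilbert norm is classical. Every functional attains its norm, so $X$ is reflexive by James' theorem [9]. A reflexive subspace that is a Lipschitz retract is complemented [13]. A Banach space all of whose closed subspaces are complemented is isomorphic to a Hilbert space [14].

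It remains to consider an equivalent norm $f$ on a Hilbert space. For $N=\ker A$ we have $S(A\xi)=\xi-P_N\xi$. So, by Theorem 3.1 i), condition i) is equivalent to $K$-stability for some $K$. The sublevel sets are bounded. Condition G2 is automatic, because $1/m(s,\nu)$ is the dual norm of $\nu$. Theorem 3.2 now applies. ∎

## 4. Examples

The first example shows that neither exponent in Theorem 3.1 iii) can be improved. We replace two small caps of the unit sphere by pieces of a surface of revolution whose principal curvatures have a constant ratio. Such surfaces were studied by Hopf [8].

**Proposition 4.1.** *Let $\dim H\ge3$, $K>1$ and $1+1/\Lambda<q<1+\Lambda$. There are an equivalent $K$-stable norm $f$ on $H$ and a point $x\ne0$ such that*

$$f(x+u)-f(x)\asymp|u|^q\qquad\text{for small nonzero } u\perp\nu(x).$$

*Proof.* Put $\gamma=1/(q-1)$ and $\kappa=(1+\gamma)/(2\sqrt\gamma)$, so that $1\le\kappa<K$. For small $\varepsilon>0$, let

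$$\Phi(\tau)=\varepsilon(\tau/\varepsilon)^\gamma\quad(0\le\tau\le\varepsilon),\qquad\Phi(\tau)=\tau\quad(\varepsilon\le\tau\le1).$$

Fix a unit vector $a$. For $\nu=\cos\theta\,a+\sin\theta\,e$, with $e\perp a$, $|e|=1$ and $0\le\theta\le\pi$, define

$$z(\nu)=\Big(\int_\theta^{\pi/2}\Phi'(\sin\varphi)\sin\varphi\,d\varphi\Big)a+\Phi(\sin\theta)\,e .$$

This map is odd and continuous. It equals $\nu$ when $\sin\theta\ge\varepsilon$, and $|z(\nu)-\nu|\le3\varepsilon$ everywhere.

When $\sin\theta\notin\{0,\varepsilon\}$, the derivative $Q$ of $z$ is a symmetric operator on $\nu^\perp$. It has the eigenvalue $\Phi'(\sin\theta)$ along the meridian and the eigenvalue $\Phi(\sin\theta)/\sin\theta$ on the orthogonal complement. These are positive, and their ratio is $\gamma$ or $1$. Extended by homogeneity of degree $0$, $z$ is therefore the gradient of the convex function $p\mapsto(p,z(p))$. This function is the support function of the unit ball of an equivalent norm $f$.

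Kantorovich's inequality gives $|Qk||k|\le\kappa(Qk,k)$ for $k\perp\nu$. Let $\nu,\nu'$ make an angle $\alpha\in\,]0,\pi[$, and put $b=z(\nu')-z(\nu)$. At each point $p$ of the chord $[\nu,\nu']$, the component of $\nu'-\nu$ orthogonal to $p$ has norm at least $|\nu'-\nu|\cos(\alpha/2)$. Integrating along the chord, we obtain

$$(b,\nu'-\nu)\ge\kappa^{-1}\cos(\alpha/2)\,|b|\,|\nu'-\nu| . \tag{10}$$

We now check (3). If one of the two points is $0$, it holds with constant $1+O(\varepsilon)$. Otherwise the points are $\lambda z(\nu)$ and $\lambda'z(\nu')$, with $\lambda,\lambda'>0$, and $\Pi$ projects onto $\operatorname{span}(\nu,\nu')$. Let $d=\lambda'z(\nu')-\lambda z(\nu)$.

*Case $\alpha\ge\sqrt\varepsilon$.* The vector $d$ is within $3\varepsilon(\lambda+\lambda')$ of $\lambda'\nu'-\lambda\nu$. This last vector lies in the range of $\Pi$ and has norm at least $(\lambda+\lambda')\sin(\alpha/2)$. So $|d|\le(1+O(\sqrt\varepsilon))|\Pi d|$.

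*Case $\alpha\le\sqrt\varepsilon$.* Write $d=(\lambda'-\lambda)z(\nu)+\lambda'b$. Since $(b,\nu)\le0\le(b,\nu')$, we have $|(b,\nu)|\le\alpha|b|$. Let $b_0$ be the component of $b$ orthogonal to $\nu$, and put $d_0=(\lambda'-\lambda)\nu+\lambda'b_0$. Then $|d-d_0|=O(\sqrt\varepsilon)|d_0|$. By (10), $|\Pi b_0|\ge(\kappa^{-1}-O(\sqrt\varepsilon))|b_0|$. Since $\Pi\nu=\nu$ and $\Pi b_0\perp\nu$, the same inequality holds for $d_0$. Hence $|d|\le(\kappa+O(\sqrt\varepsilon))|\Pi d|$.

For small $\varepsilon$, condition (3) thus holds, and $f$ is $K$-stable by Lemma 2.1 ii).

Finally, take $x=z(a)$. As $\theta\to0$, the boundary point $z(\nu)$ corresponds to $|u|\asymp\theta^\gamma$ and $\Gamma(u)\asymp\theta^{\gamma+1}$. So $\Gamma(u)\asymp|u|^q$, and (8) gives the result. ∎

At this point $x$, H1 fails on the tangent hyperplane if $q>2$, and H2 fails if $q<2$. So "almost every" cannot be replaced by "every" in Theorem 3.1 iv). Likewise, the norm in Corollary 3.1 need not have a modulus of convexity, or of smoothness, of power type two.

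**Remark 4.1.** Let $f$ be the norm above, with $q\ne2$. Then no convex function $g=\phi\circ f$, with $\phi$ strictly increasing, has a $\delta$-monotone subdifferential. Suppose otherwise. At a point $x$ with $f(x)=1$, apply Lemma 2.2 to

$$w\mapsto g(x+w)-g(x)-\phi_+'(1)\,(\nabla f(x),w).$$

Comparing the radial direction with a tangent one shows that $\phi(1+t)-\phi(1)-\phi_+'(1)t$ has, as $t\searrow0$, the order of the tangential growth of $f$ at $x$. This order is $t^q$ at the pole and $t^2$ on the equator, a contradiction.

**Remark 4.2.** The assumption $\dim H\ge3$ is needed. On $\mathbb R^2$, the function $f(x)=e^{x_1}+e^{x_2}$ has no minimizer, and yet it is $\sqrt2$-stable. Indeed, a scalar constraint admits solutions only if its two coefficients are nonzero and of the same sign. It then admits one for every $y$, and this solution moves parallel to $(1,1)$.

**Remark 4.3.** On $H^1_0(]0,1[)$, consider the Mossolov functional used as an example in [6],

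$$J(u)=\frac\alpha2\int_0^1|u'|^2+\beta\int_0^1|u'|-\int_0^1Fu,\qquad\alpha,\beta>0,\quad F\in L^2(]0,1[).$$

Choose a non-minimal $u$ that is constant on an interval $I$. For every nonzero $w$ supported in $I$,

$$DJ(u,w)+DJ(u,-w)=2\beta\int_I|w'|>0 .$$

If $\partial J(u)$ lay on a ray, the left side would vanish on a hyperplane, and hence for some such $w$. By Theorem 3.1 ii), for every $K$ there is therefore a pair of scalar linear constraints for which $J$ is not $K$-stable.
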